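\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\Gl}{G_{\mathrm{lat}}}

\begin{document}
\title{A Sixth-Order Law for Mesh Stability\\ of Vehicular Platoons in Turns}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Mesh stability asks that longitudinal and lateral disturbances stay bounded as they travel down a platoon. It is usually certified for straight driving. This work determines when such a certificate can survive a turn. We consider unicycle platoons with identical smooth predecessor-following controllers, possibly dynamic and delayed, that decouple on a straight road and follow gentle circles without cutting corners. The spacing is constant, or has a time headway and a positive standstill distance. We prove that the linearized platoon amplifies disturbances exponentially on every sufficiently gentle circle, unless its straight-road lateral gain is flat to sixth order: $|\Gl(j\nu)|^2=1+O(\nu^6)$. In particular, every static delay-free controller in this class that attenuates lateral disturbances on a straight road amplifies them in gentle turns. The condition is also sufficient: every stable, strictly proper, strictly attenuating rational function that meets it, and has the value and slope at zero imposed by the kinematics, is realized by a controller that is mesh stable on all gentle circles. Finally, for constant spacing and ideal communication, we give a controller with one internal state for the full nonlinear model. If the initial errors and the energy of the leader's curvature rate are small, it bounds formation errors, speeds and accelerations uniformly in the platoon length, however long the turns last.
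\end{abstract}

\begin{IEEEkeywords}
Vehicular platoons, mesh stability, lateral string stability, fundamental limitations, nonlinear control.
\end{IEEEkeywords}

\section{Introduction}
\IEEEPARstart{A}{platoon} of automated vehicles can be made long only if disturbances do not grow from one vehicle to the next. In the longitudinal direction the limits of this property, string stability, are well understood. With constant spacing and on-board sensing, identical linear controllers always amplify some frequency \cite{Seiler}, and related obstructions hold for much wider classes \cite{Middleton,Farnam}. These results tell the designer which architectures to discard.

Mesh stability requires string stability in both directions at once \cite{Pant,Khatir}. Qiu \emph{et al.} \cite{Qiu} gave a cooperative design for unicycle platoons, using vehicle-to-vehicle (V2V) communication. In their analysis the lateral direction is the easier one: identical static gains give strong string stability and tolerate communication delay. Their equilibrium allows for a curved path, but the matrices they analyze are those of straight driving. They leave a nonlinear, Lyapunov-based analysis as future work.

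On a curved road a follower must also avoid cutting the corner. This can be done by pure pursuit \cite{Coulter}, by storing the predecessor's trail \cite{Gehrig}, or by modified look-ahead and spacing policies \cite{Bayuwindra,Wijnbergen}. Recent work on lateral string stability shows that a feedback--feedforward law based on on-board sensing cannot strictly attenuate path errors \cite{Li}. It also shows that following only the predecessor's trail can be non-amplifying, although injected errors then accumulate \cite{Kumar}. In both works the road curvature is an additive input, so the propagation map is the same on every road.

In this work, we show that the dependence of the propagation map on curvature creates a new obstruction, and we find exactly what removes it. The contributions are:
\begin{itemize}
\item \emph{A limitation} (Theorem \ref{thm1}). Take any identical smooth predecessor-following controller that decouples on a straight road and follows gentle circles exactly. If its straight-road lateral gain has a fourth-order term, the platoon is exponentially unstable on all sufficiently gentle circles. Within this class, the result excludes every attenuating static delay-free law, and leaves no static law with a delay margin (Corollary \ref{cor1}).
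\item \emph{A converse} (Theorem \ref{thm2}). Among stable, strictly proper, strictly attenuating rational transfer functions compatible with the kinematics, there is no other obstruction.
\item \emph{Nonlinear mesh stability} (Theorem \ref{thm3}). For constant spacing and ideal communication, one controller state suffices on every circle below a prescribed curvature limit. For small initial errors and small curvature-rate energy, we bound the errors, speeds and accelerations of the nonlinear platoon independently of its length.
\end{itemize}

Some ingredients of the last construction are classical. Paths of least curvature variation are used in planning and geometric design \cite{Kanayama,Moreton}, and using a minimum-energy value as a Lyapunov function is the receding-horizon idea of \cite{Kleinman,Mayne}. Theorem \ref{thm1} was suggested by an analogy with curve flows: multiply covered circles are unstable under fourth-order curve diffusion (see \cite{Miura}), but stable under the sixth-order flow of \cite{Andrews}. To our knowledge, none of the three results was known for platoons.

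Section \ref{sec2} sets up the model. Section \ref{sec3} proves the limitation and Section \ref{sec4} its converse. Section \ref{sec5} treats the nonlinear platoon, Section \ref{sec6} gives closed-form examples, and Section \ref{sec7} concludes.

{\bf Notations}: $j=\sqrt{-1}$; $s$ is the Laplace variable and $\nu$ the frequency; $\hat x$ is the Laplace transform of the deviation of $x$ from equilibrium; $\|\cdot\|$ is the Euclidean or induced norm; smooth means $C^\infty$. Expressions with a removable singularity at $\kappa=0$ are read as limits.

\section{Model formulation and preliminaries}\label{sec2}
Vehicle $0$ leads and vehicles $i=1,\dots,n$ follow. We use the unicycle model of \cite{Qiu}:
\begin{equation}\label{model}
\begin{aligned}
\dot R_i&=v_{i-1}\cos\chi_i-v_i\cos\phi_i,\qquad \dot v_i=a_i,\\
\dot\phi_i&=\frac{v_i\sin\phi_i+v_{i-1}\sin\chi_i}{R_i}-\omega_i,\\
\dot\theta_i&=\omega_{i-1}-\omega_i,\qquad \chi_i=\theta_i-\phi_i .
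\end{aligned}
\end{equation}
Here $R_i$, $\phi_i$ and $\theta_i$ are the distance, bearing and relative heading of the predecessor. The speed is $v_i>0$, the inputs are $a_i$ and $\omega_i$, and the path curvature is $\kappa_i=\omega_i/v_i$.

The desired distance at speed $v$ is $R^*=r+hv$, with $r>0$ and $h\ge0$. For $|\kappa|R^*<2$, the \emph{steady turn} $(v,\kappa)$ is the motion
\begin{equation}\label{turn}
\begin{gathered}
v_i=v,\quad\kappa_i=\kappa,\quad R_i=R^*,\\
\phi_i=\chi_i=\phi^*=\arcsin(\kappa R^*/2).
\end{gathered}
\end{equation}
All vehicles then drive on one circle, separated by arcs of length $L^*=2\phi^*/\kappa$. Time is scaled so that the nominal speed is $1$, and ``the turn $\kappa$'' means $(1,\kappa)$.

\subsection{Error definitions}
We locate the predecessor relative to the follower's osculating circle. Let $L_i$ be the arc length along this circle to the foot of the predecessor, $y_i$ the predecessor's offset from it, and $\psi_i$ its heading relative to the tangent:
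\begin{equation}\label{frenet}
\begin{gathered}
R_ie^{j\phi_i}=\int_0^{L_i}e^{j\kappa_i\ell}d\ell+jy_ie^{j\kappa_iL_i},\\
\theta_i=\kappa_iL_i+\psi_i .
\end{gathered}
\end{equation}
Near a steady turn this is a smooth change of coordinates, with $L_i$ near $L^*$. The lateral error is
\[
e_i=(y_i,\ \psi_i,\ \kappa_{i-1}-\kappa_i)^T .
\]
It vanishes exactly when both vehicles drive along the same circle. It controls the errors $\phi_i-\phi^*$ and $\theta_i-2\phi^*$ of \cite{Qiu}, with $\phi^*$ evaluated at the current $\kappa_i$ and $R_i$.

The circle moves only when $\kappa_i$ changes. With $J_i=\cos\psi_i/(1-\kappa_iy_i)$, the Frenet equations therefore give
\begin{equation}\label{exact}
\begin{aligned}
\dot y_i&=v_{i-1}\sin\psi_i+\dot\kappa_i\,\partial_\kappa y,\\
\dot\psi_i&=v_{i-1}(\kappa_{i-1}-\kappa_iJ_i)+\dot\kappa_i\,\partial_\kappa\psi,\\
\dot L_i&=v_{i-1}J_i-v_i+\dot\kappa_i\,\partial_\kappa L,
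\end{aligned}
\end{equation}
where $\partial_\kappa$ is taken in \eqref{frenet} at fixed $(R_i,\phi_i,\theta_i)$. At $y=0$ one finds $\partial_\kappa y=-(1-\cos\kappa L)/\kappa^2$ and $\partial_\kappa\psi=-(\sin\kappa L)/\kappa$. Define
\[
A=\begin{bmatrix}0&1&0\\-\kappa^2&0&1\\0&0&0\end{bmatrix},\quad
b=\begin{bmatrix}0\\0\\1\end{bmatrix},\quad \bar b=e^{AL}b ,
\]
so that $\bar b=((1-\cos\kappa L)/\kappa^2,\ (\sin\kappa L)/\kappa,\ 1)^T$. The linearization at the turn $\kappa$ is
\begin{equation}\label{lin}
\dot e_i=Ae_i+b\dot\kappa_{i-1}-\bar b\dot\kappa_i,\qquad L=L^* .
\end{equation}
No longitudinal variable appears in it. At $L=L^*$ we have $\bar b=(R^{*2}/2,\ R^*\cos\phi^*,\ 1)^T$. Eliminating $\hat\psi_i$ gives an identity that holds for every controller:
\begin{equation}\label{kin}
\begin{aligned}
\Pi(s)\hat\kappa_i&=\hat\kappa_{i-1}-(s^2+\kappa^2)\hat y_i,\\
\Pi(s)&=1+sR^*\cos\phi^*+s^2R^{*2}/2 .
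\end{aligned}
\end{equation}
A direct computation shows that
\begin{equation}\label{Pi}
|\Pi(j\nu)|^2=1-\tfrac14R^{*4}\nu^2(\kappa^2-\nu^2).
\end{equation}

\subsection{Controller class and mesh stability definitions}
Each follower runs the same controller
\[
\dot\xi_i=\mathcal F(\xi_i,o_i),\qquad (a_i,\omega_i)=\mathcal H(\xi_i,o_i),
\]
where $o_i=(R_i,\phi_i,\theta_i,v_i,v_{i-1},a_{i-1},\omega_{i-1})$. The maps are smooth near the motions considered. They may also depend on finitely many copies of $(\xi_i,o_i)$ with constant delays. The state $\xi_i$ has any finite dimension and may include actuator dynamics. The follower knows the road only through its predecessor.

\begin{definition}\label{def1}
The controller is \emph{admissible} if:
\begin{itemize}
\item[(A1)] every steady turn with $(v,\kappa)$ near $(1,0)$ is an equilibrium, with a controller state depending smoothly on $(v,\kappa)$;
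\item[(A2)] with the predecessor's motion fixed, the follower's linearization at $(1,0)$ is exponentially stable;
\item[(A3)] at $(1,0)$ the linearized controller splits into one part from $(R_i,v_i,v_{i-1},a_{i-1})$ to $a_i$ and another from $(\phi_i,\theta_i,\omega_{i-1})$ to $\omega_i$.
\end{itemize}
\end{definition}

Condition (A1) says that corners are not cut in steady state. Condition (A3) holds whenever left and right are treated alike, and it allows arbitrary coupling in turns.

Linearizing at the turn $\kappa$ defines a $2\times2$ transfer matrix by
\[
(\hat v_i,\hat\kappa_i)^T=G(s,\kappa)\,(\hat v_{i-1},\hat\kappa_{i-1})^T .
\]
By (A3), $G(s,0)=\mathrm{diag}(G_{\mathrm{lon}}(s),\Gl(s))$. These are the longitudinal and lateral transfer functions of a decoupled design.

\begin{definition}\label{def2}
The platoon is \emph{mesh stable on the turn $\kappa$} if each follower's linearization there is exponentially stable and
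\[
\sup_{n\ge1}\ \sup_{\nu\in\mathbb R}\|G(j\nu,\kappa)^n\|<\infty .
\]
It is \emph{exponentially mesh unstable} there if $G(j\nu,\kappa)$ has an eigenvalue $\lambda$ with $|\lambda|>1$ for some real $\nu$.
\end{definition}

In the second case the pair $(v_{i-1}-v_i,\dot\theta_i)$ grows like $\lambda^i$ along the eigenvector. Both the strong and the eventual string stability of \cite{Qiu} then fail.

\section{Limits of lateral control in turns}\label{sec3}
\subsection{General controllers}
Two kinds of perturbation must be passed on undiminished: a change of the radius of the circle ($\nu=0$), and a drift of its center ($\nu=\pm\kappa$). A gain bounded by one must have a maximum at each of these frequencies. As $\kappa\to0$, three double zeros of the attenuation merge. The next result makes this precise in the presence of longitudinal coupling.

\begin{theorem}\label{thm1}
[Sixth-order law] For every admissible controller there is a real number $c$ such that
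\begin{equation}\label{c}
|\Gl(j\nu)|^2=1-c\nu^4+O(\nu^6).
\end{equation}
For $(\nu,\kappa)$ near $(0,0)$, the matrix $G(j\nu,\kappa)$ has an eigenvalue $\lambda$ with
\begin{equation}\label{law}
|\lambda|^2=1+\nu^2(\kappa^2-\nu^2)\,\Gamma(\nu,\kappa),
\end{equation}
where $\Gamma$ is continuous and $\Gamma(0,0)=c$. If $c\ne0$, there is $\kappa_*>0$ such that the platoon is exponentially mesh unstable on every turn with $0<|\kappa|<\kappa_*$. The growth can be excited by the leader's steering alone.
\end{theorem}

\begin{IEEEproof}
Write $\hat y_i=Y(s,\kappa)(\hat v_{i-1},\hat\kappa_{i-1})^T$. By (A2) the characteristic matrix of the follower is invertible at $(s,\kappa)=(0,0)$. Near this point, $G$ and $Y$ are therefore smooth, holomorphic in $s$, and real for real $s$.

On every steady turn $(v_i,\kappa_i)=(v_{i-1},\kappa_{i-1})$ and $y_i=0$. Differentiating the family of equilibria in (A1) gives $G(0,\kappa)=I$ and $Y(0,\kappa)=0$. Hence
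\[
N=(\Pi G-I)/s\quad\text{and}\quad (Y_1,Y_2)=-Y/s
\]
have the same regularity as $G$. By \eqref{kin},
\begin{equation}\label{row}
(N_{21},N_{22})=(s^2+\kappa^2)(Y_1,Y_2).
\end{equation}
At $\kappa=0$ we have $s\hat R_i=\hat v_{i-1}-\hat v_i$, and the static gain from $\hat v_{i-1}$ to $\hat R_i$ is $h$ by (A1). Thus $G_{\mathrm{lon}}=1-hs+O(s^2)$ and
\[
N(0,0)=\mathrm{diag}(R^*-h,\,0)=\mathrm{diag}(r,0).
\]
Since $r>0$, $N$ has a simple eigenvalue $\tau_1(s,\kappa)$ near $r$, again with the same regularity. By \eqref{row} the other eigenvalue is
\[
\frac{\det N}{\tau_1}=(s^2+\kappa^2)g,\qquad g=\frac{N_{11}Y_2-N_{12}Y_1}{\tau_1}.
\]
So $G$ has the eigenvalues
\[
\lambda_1=\frac{1+s\tau_1}{\Pi},\qquad\lambda=\frac{1+s(s^2+\kappa^2)g}{\Pi}.
\]
Setting $s=j\nu$ and using \eqref{Pi} yields \eqref{law}, with
\[
\Gamma=\frac{R^{*4}/4-2\nu^{-1}\mathrm{Im}\,g+(\kappa^2-\nu^2)|g|^2}{|\Pi|^2}.
\]
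Because $g$ is real for real $s$, the function $\mathrm{Im}\,g(j\nu,\kappa)$ is odd in $\nu$. Hence $\Gamma$ is smooth and even in $\nu$. At $\kappa=0$ the matrix $N$ is diagonal and $\lambda=\Gl$. This gives \eqref{c} with $c=\Gamma(0,0)$.

If $c>0$, take $\nu=\kappa/\sqrt2$, so that $|\lambda|^2=1+c\kappa^4/4+o(\kappa^4)$. If $c<0$, take $\nu=2\kappa$. In both cases $|\lambda|>1$ for all small $\kappa\neq0$.

Finally, the Cayley--Hamilton theorem gives
\[
[G^{n+1}-\lambda_1G^n]_{22}=\lambda^n(G_{22}-\lambda_1),
\]
and $G_{22}-\lambda_1=s(N_{22}-\tau_1)/\Pi\ne0$ at the chosen frequency. Hence the gain from $\hat\kappa_0$ to $\hat\kappa_n$ satisfies $\limsup_n|[G^n]_{22}|^{1/n}\ge|\lambda|$.
\end{IEEEproof}

The same coefficient $c$ thus measures attenuation on the straight road and amplification in the turn. Equation \eqref{row} also gives $\Pi\Gl=1+O(s^3)$, so that
\begin{equation}\label{slope}
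\Gl(0)=1,\qquad\Gl'(0)=-R^* .
\end{equation}

\begin{remark}\label{rem1}
[Non-identical longitudinal gains] Suppose that in turns the linearized steering law uses only $e_i$ and curvatures. Then \eqref{lin} closes without the longitudinal loop, so $G_{21}=0$ and $\lambda=G_{22}$. For such steering laws the instability persists under any non-identical longitudinal gains, including those of \cite{Khatir,Qiu}.
\end{remark}

\subsection{Static controllers and V2V communication delay}
\begin{corollary}\label{cor1}
[Static controllers] Consider an admissible controller with no internal state, whose only delay is a delay $t_d\ge0$ on the received signals $a_{i-1}$ and $\omega_{i-1}$.
\begin{itemize}
\item[(i)] If $t_d=0$, then either $|\Gl(j\nu)|\equiv1$, or the platoon is exponentially mesh unstable on all sufficiently gentle turns $\kappa\ne0$.
\item[(ii)] For any fixed controller, this instability occurs for all but at most two values of $t_d$.
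\end{itemize}
\end{corollary}

\begin{IEEEproof}
By (A3) the lateral part is $\omega_i=k_3\phi_i+k_4\theta_i+\mu\omega_{i-1}(t-t_d)$, which is the law of \cite{Qiu}. Hence
\[
\Gl(s)=\frac{\mu s^2e^{-t_ds}+k_4s+k_3/R^*}{s^2+(k_3+k_4)s+k_3/R^*},
\]
with $k_3>0$ by (A2). At $s=j\nu$, the squared modulus of the denominator minus that of the numerator is
\begin{multline*}
k_3\big(k_3+2k_4-2(1-\mu)/R^*\big)\nu^2\\
+\big(1-\mu^2-2\mu k_4t_d-\mu k_3t_d^2/R^*\big)\nu^4+O(\nu^6),
\end{multline*}
with no remainder if $t_d=0$. By \eqref{c} the first coefficient vanishes and the second equals $c\,(k_3/R^*)^2$. So for $t_d=0$, $c=0$ forces $|\Gl|\equiv1$. As a polynomial in $t_d$, the second coefficient has degree two if $\mu\ne0$, and equals $1$ if $\mu=0$. Theorem \ref{thm1} now gives both claims.
\end{IEEEproof}

\begin{remark}
[The gains of \cite{Qiu}] In our units, the lateral conditions of \cite{Qiu} are $0<\mu\le1$ and $k_3+2k_4\ge2(1-\mu)/R^*$. The proof shows that a strict second inequality is incompatible with (A1). With equality and $\mu<1$, every static delay-free admissible controller having these straight-road gains is unstable in gentle turns, whatever its nonlinear terms.
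\end{remark}

\section{Cooperative control attaining the limit}\label{sec4}
\subsection{Longitudinal control}
Fix $\alpha,\beta>0$. For $h>0$ we use
\begin{equation}\label{lonh}
ha_i=\dot R_i+\alpha(R_i-r-hv_i),
\end{equation}
and for $h=0$ we use
\begin{multline}\label{lon}
a_i\cos\phi_i=\alpha(R_i-r)+\beta\dot R_i+a_{i-1}\cos\chi_i\\
-v_{i-1}\dot\chi_i\sin\chi_i+v_i\dot\phi_i\sin\phi_i .
\end{multline}
The rates on the right are read from \eqref{model}. These are standard feedback linearizations. Under \eqref{lonh} the spacing error decays at rate $\alpha$, and under \eqref{lon}
\begin{equation}\label{Rdd}
\ddot R_i+\beta\dot R_i+\alpha(R_i-r)=0 .
\end{equation}

\begin{lemma}\label{lem1}
Suppose that on the turn $\kappa$ the steering law closes \eqref{lin} into a stable finite-dimensional linear system whose only input is $\dot\kappa_{i-1}$, with $\hat\kappa_i=H_\kappa\hat\kappa_{i-1}$. Let $H_\kappa$ be strictly proper, with $H_\kappa(0)=1$ and $H_\kappa'(0)\ne-h/\cos\phi^*$. Let $|H_\kappa(j\nu)|\le1$ and $H_\kappa(j\nu)\ne1$ for $\nu\ne0$. Then, under \eqref{lonh} or \eqref{lon}, the platoon is mesh stable on that turn.
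\end{lemma}

\begin{IEEEproof}
The spacing error is autonomous and stable. When it is zero, $\dot R_i=h\dot v_i$, and \eqref{model} linearizes to
\[
(hs+\cos\phi^*)\hat v_i=\cos\phi^*\,\hat v_{i-1}-\sin\phi^*\,(\hat\chi_i-\hat\phi_i).
\]
The last bracket is a linear form in $\hat e_i$, since $\chi_i=\phi_i$ when $e_i=0$. So the follower is a cascade of stable systems. Moreover $G$ is upper triangular, with $G_{11}=\cos\phi^*/(hs+\cos\phi^*)$, $G_{22}=H_\kappa$, and $G_{12}/s$ stable and strictly proper.

On the imaginary axis the diagonal entries of $G^n$ have modulus at most one. Summing a geometric series,
\[
|[G^n]_{12}|\le|G_{12}|\min\Big\{\frac2{|G_{11}-G_{22}|},\frac1{1-|G_{11}|}\Big\}.
\]
Near $\nu=0$ the first bound is uniform, because $G_{11}-G_{22}$ has a simple zero and $G_{12}(0)=0$. Away from $\nu=0$, the second is uniform if $h>0$, and the first is uniform if $h=0$.
\end{IEEEproof}

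\subsection{Lateral control with a prescribed transfer function}
\begin{theorem}\label{thm2}
[Characterization] Let $H$ be a stable, strictly proper, real rational function with $|H(j\nu)|<1$ for $\nu\ne0$. There is an admissible controller with $\Gl=H$ that is mesh stable on all sufficiently gentle turns if and only if
\[
H(0)=1,\quad H'(0)=-R^*,\quad|H(j\nu)|^2=1+O(\nu^6).
\]
\end{theorem}

\begin{IEEEproof}
Necessity follows from Theorem \ref{thm1} and \eqref{slope}. For sufficiency, we first split the sixth-order zero into three double zeros.

Write $H=p/d$ with $d$ monic and Hurwitz. Then $|d(j\nu)|^2-|p(j\nu)|^2=\nu^6Q(\nu^2)$, where $Q$ is a monic polynomial, positive on $(0,\infty)$. For small real $w$, the polynomial
\[
|p(j\nu)|^2+\nu^2(\nu^2-w^2)^2Q(\nu^2)
\]
is monic and has no real zeros, as this holds at $w=0$. It therefore equals $|d_w(j\nu)|^2$ for a unique real monic Hurwitz $d_w$, smooth in $w$, with $d_0=d$. The function $p/d_w$ equals $1$ at $s=0$. Its modulus is $1$ at $\pm jw$ and less than $1$ at all other nonzero points of the axis.

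Write $(p/d_w)(jw)=e^{-j\Theta(w)}$ with $\Theta(0)=0$. Then $\Theta'(0)=R^*$. So $\Theta(w)=\kappa L^*$ has a solution $w=\kappa\varrho(\kappa)$, with $\varrho$ smooth and $\varrho(0)=1$. Put $H_\kappa(s)=(p/d_w)(\varrho s)$. Then $H_0=H$, and $H_\kappa(s)=e^{-sL^*}$ at the eigenvalues $0,\pm j\kappa$ of $A$. Hence $H_\kappa(A)=e^{-AL^*}$ for $\kappa\neq0$, and by continuity for $\kappa=0$. Consequently
\begin{align*}
E_\kappa(s)&:=(sI-A)^{-1}\big(b-\bar bH_\kappa(s)\big)\\
&\phantom{:}=(sI-A)^{-1}\big(H_\kappa(A)-H_\kappa(s)I\big)\bar b .
\end{align*}
The factor $sI-A$ cancels in the last expression. So $E_\kappa$ is strictly proper, has the denominator of $H_\kappa$, and has coefficients smooth in $\kappa$.

Realize the scalar function $H_\kappa-k_cE_\kappa$ in controller canonical form $(A_c(\kappa),b_c,C_c(\kappa))$. Here $k_c$ is a constant row that makes $A-\bar bk_c$ Hurwitz at $\kappa=0$; it exists since $(A,\bar b)$ is controllable. Use the steering law
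\begin{align*}
\dot\xi_i&=A_c(\kappa_i)(\xi_i+b_c\kappa_{i-1}),\qquad\omega_i=v_i\kappa_i,\\
\dot\kappa_i&=k_ce_i+C_c(\kappa_i)(\xi_i+b_c\kappa_{i-1}),
\end{align*}
with states $(\xi_i,\kappa_i)$, together with \eqref{lonh} or \eqref{lon}.

Every steady turn near $(1,0)$ is an equilibrium, with $e_i=0$ and $\xi_i+b_c\kappa_{i-1}=0$. The scheduled matrices multiply a signal that vanishes there, so they are frozen in the linearization. In the variables $(e_i,\xi_i+b_c\kappa_{i-1})$, the lateral loop has the single input $\dot\kappa_{i-1}$ and the poles of $A-\bar bk_c$ and $A_c$. It satisfies
\[
s\hat\kappa_i=k_c\hat e_i+(H_\kappa-k_cE_\kappa)s\hat\kappa_{i-1}.
\]
Together with \eqref{lin}, this has the solution $\hat e_i=E_\kappa s\hat\kappa_{i-1}$ and $\hat\kappa_i=H_\kappa\hat\kappa_{i-1}$.

For small $\kappa\ne0$ we have $H_\kappa(\pm j\kappa)=e^{\mp j\kappa L^*}\ne1$. Also $H_\kappa'(0)\to-R^*\ne-h$ as $\kappa\to0$. So Lemma \ref{lem1} applies for all small $\kappa$, including $0$. Finally, (A3) holds: at $\kappa=0$, to first order, $e_i$ depends only on angles and curvatures, and \eqref{lonh}--\eqref{lon} depend on neither.
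\end{IEEEproof}

\section{Nonlinear mesh stability}\label{sec5}
We now take constant spacing and scale lengths so that $R^*=1$. Fix a curvature limit $K\in(0,2)$. The arc that spans a unit chord has length
\[
\Lambda(\kappa)=\frac2\kappa\arcsin\frac\kappa2\in[1,\pi/2).
\]

\subsection{Proposed minimum-variation steering}
For every vehicle write
\[
\kappa_i=K\tanh z_i,\qquad u_i=\dot z_i/v_i ,
\]
so that $u_i$ is a steering rate per unit distance. The energy $\int v_iu_i^2\,dt$ is zero on every circle. The follower will steer so as to reduce the least energy needed to join its predecessor.

Let $\varepsilon=d\kappa/dz=(K^2-\kappa^2)/K$, evaluated at $\kappa_i$, and define the scaled error
\[
x_i=(y_i/\varepsilon,\ \psi_i/\varepsilon,\ z_{i-1}-z_i)^T,\qquad\|e_i\|\le K\|x_i\| .
\]
We use $(\kappa,L,x)=(\kappa_i,L_i,x_i)$ as coordinates of the pair. Let $Z$ denote differentiation in $z_i$ at fixed poses and fixed $z_{i-1}$. Then $Z\kappa=\varepsilon$, $ZL=\varepsilon\partial_\kappa L$, and
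\[
Zx=\big(\partial_\kappa y+2\kappa x_1/K,\ \ \partial_\kappa\psi+2\kappa x_2/K,\ \ -1\big)^T ,
\]
where $x_1,x_2,x_3$ are the entries of a generic $x$. By \eqref{exact},
\begin{equation}\label{xdot}
\dot x_i=v_{i-1}\big(F(\kappa_i,x_i)+bu_{i-1}\big)+v_iu_i\,Zx,
\end{equation}
where $J=\cos(\varepsilon x_2)/(1-\kappa\varepsilon x_1)$ and
\[
F=\Big(\frac{\sin\varepsilon x_2}{\varepsilon},\ \frac{\tanh x_3}{1+\frac\kappa K\tanh x_3}+\kappa\frac{1-J}{\varepsilon},\ 0\Big)^T .
\]
All these expressions extend smoothly through $\varepsilon=0$. Estimates are therefore uniform on the compact range $|\kappa|\le K$. In particular, $F=Ax+O(\|x\|^2)$ and $Zx=-\bar b+O(\|x\|)$.

Consider paths that leave the follower with its pose and curvature, and reach the predecessor with its pose and curvature. Parametrized by the foot point $\ell$, their scaled errors obey
\begin{equation}\label{ocp}
\frac{dq}{d\ell}=\frac{F(\kappa,q)}{J(\kappa,q)}+bw,\qquad q(0)=0,\quad q(L)=x,
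\end{equation}
where $w=dz/d\ell$. With $\sigma$ the arc length of the path, its energy is
\[
\int\Big(\frac{dz}{d\sigma}\Big)^2d\sigma=\int_0^LJ(\kappa,q)\,w^2\,d\ell .
\]
Let $V(\kappa,L,x)$ be the least energy subject to \eqref{ocp} and $\|w\|_{L^2}<\rho$. Since $(A,b)$ is controllable, we may define
\[
W=\int_0^Le^{A\ell}bb^Te^{A^T\ell}d\ell,\qquad P=W^{-1}.
\]

\begin{lemma}\label{lem2}
There are $\rho,\rho_1>0$ such that, on the set $\mathcal D=\{|\kappa|\le K,\ \frac12\le L\le2,\ \|x\|\le\rho_1\}$, the minimum is attained by a unique $w$, which is continuous. The function $V$ is smooth on $\mathcal D$, is comparable to $\|x\|^2$, and satisfies $V=x^TPx+O(\|x\|^3)$.
\end{lemma}

\begin{IEEEproof}
Rescale $[0,L]$ to a fixed interval and apply the implicit function theorem to the integral form of the equation in \eqref{ocp}. This shows that $q$, and hence the end point and the energy, are smooth in $(\kappa,L,w)$ near $w=0$ in $L^2$.

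At $w=0$ the end point has derivative $\mathcal Tw=\int_0^Le^{A(L-\ell)}bw\,d\ell$, and $\mathcal T\mathcal T^*=W$. Let $w_0$ be the orthogonal projection of $w$ onto $\ker\mathcal T$, which depends smoothly on $(\kappa,L)$. By the inverse function theorem, $(w_0,x)$ are smooth coordinates near $w=0$, with $w=w_0+\mathcal T^*Px$ up to quadratic terms.

In these coordinates the energy is $\|w_0\|_{L^2}^2+x^TPx$ up to cubic terms. It is thus strictly convex in $w_0$ on a neighborhood of the origin, which we may take to contain the ball $\|w\|_{L^2}<\rho$. For small $x$, the implicit function theorem gives a smooth critical point $w_0=O(\|x\|^2)$, and this is the unique minimizer. The radii are uniform by compactness.

Finally, the variation of $q$ is an integral of the variation of $w$ against a continuous kernel. So the Lagrange condition expresses $2Jw$ as a continuous function of $\ell$.
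\end{IEEEproof}

The proposed steering law has the single state $z_i$:
\begin{equation}\label{steer}
\begin{gathered}
\dot z_i=v_iu_i,\qquad\omega_i=Kv_i\tanh z_i,\\
u_i=-\tfrac12(ZV)(\kappa_i,L_i,x_i)=\bar b^TPx_i+O(\|x_i\|^2).
\end{gathered}
\end{equation}
We write $V_i=V(\kappa_i,L_i,x_i)$.

\begin{lemma}\label{lem3}
[Dissipation] In the interior of $\mathcal D$, for any nonnegative speeds, \eqref{steer} gives $\dot V_i\le v_{i-1}u_{i-1}^2-v_iu_i^2$.
\end{lemma}

\begin{IEEEproof}
Let $X^+$ be the vector field that advances the predecessor at unit speed and constant curvature, with the follower at rest. Let $X^-$ do the same for the follower. Then
\[
\dot V_i=v_{i-1}(X^+V+u_{i-1}\partial_{x_3}V)+v_i(X^-V+u_iZV).
\]
Prolong the optimal path by a piece of length $\sigma$ with constant steering rate $u$. This is a competitor for the configuration in which the predecessor has driven that piece, and it costs $\sigma u^2$ more. Letting $\sigma\downarrow0$ gives $X^+V+u\,\partial_{x_3}V\le u^2$ for every $u$.

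Next, delete the initial piece of length $\sigma$. What remains is a competitor for the configuration in which the follower has driven that piece. Hence $X^-V+\bar uZV+\bar u^2\le0$, where $\bar u$ is the initial steering rate of the optimal path. In both comparisons the energy is independent of the reference circle, and $\|w\|_{L^2}<\rho$ persists for small $\sigma$ by continuity.

Since $u_i$ minimizes $u\,ZV+u^2$, we get $X^-V+u_iZV\le-u_i^2$.
\end{IEEEproof}

For the linear part, set $L=\Lambda(\kappa)$ and define
\begin{gather*}
M=A-\bar b\bar b^TP,\qquad S=M+b\bar b^TP,\\
H_\kappa(s)=\bar b^TP(sI-M)^{-1}b .
\end{gather*}

\begin{lemma}\label{lem4}
For $|\kappa|\le K$, the matrix $M$ is Hurwitz and
\begin{equation}\label{gain}
|H_\kappa(j\nu)|^2=1-\frac{\nu^2(\nu^2-\kappa^2)^2}{|\det(j\nu I-M)|^2}.
\end{equation}
The matrix $S$ has the null vector $\zeta(\kappa)=Wb/L$, whose third entry is $1$. It maps into the plane $\Sigma=\{x_3=0\}$ and is Hurwitz on $\Sigma$.
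\end{lemma}

\begin{IEEEproof}
We have $AW+WA^T=\bar b\bar b^T-bb^T$. Along $\dot x=Mx+bu$, the vector $p=Px$ therefore satisfies
\begin{align}
\dot p&=-A^Tp+Pb\,(u-b^Tp),\label{p}\\
\tfrac{d}{dt}x^TPx&=u^2-(\bar b^Tp)^2-(u-b^Tp)^2 .\label{energy}
\end{align}
For $u=0$, LaSalle's principle and observability of $(b^T,A^T)$ show that $M$ is Hurwitz. By \eqref{p}, the transfer function from $u$ to $u-b^Tp$ is
\[
\frac{\det(sI+A^T)}{\det(sI-M)}=\frac{s(s^2+\kappa^2)}{\det(sI-M)}.
\]
Averaging \eqref{energy} over a sinusoidal steady state gives \eqref{gain}.

The system $\dot x=Sx$ corresponds to $u=\bar b^Tp$. By \eqref{energy} its solutions are bounded, so its eigenvalues in the closed right half-plane are imaginary and semisimple. For an eigenvector with eigenvalue $j\nu$, \eqref{energy} forces $\bar b^Tp=b^Tp$, and then \eqref{p} gives $A^Tp=-j\nu p$. Thus $\nu\in\{0,\pm\kappa\}$ and $\bar b^Tp=e^{-j\nu L}b^Tp$, while $b^Tp\ne0$ by controllability. Since $|\kappa|L<\pi$, we must have $\nu=0$, and $p$ lies in $\ker A^T=\mathrm{span}\{b\}$.

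Conversely, $p=b$ is an equilibrium because $\bar b^Tb=b^Tb=1$. So $0$ is a simple eigenvalue and the other two are stable. The identities $b^TWb=L$ and $b^TS=0$ finish the proof.
\end{IEEEproof}

\subsection{Bounds independent of the platoon length}
\begin{theorem}\label{thm3}
[Nonlinear mesh stability] Let $h=0$ and $r=1$. The controller \eqref{lon}, \eqref{steer} is admissible and mesh stable on every turn with $|\kappa|<K$, with lateral gain \eqref{gain}.

Moreover, given $0<v_-\le v_+$, there are $\delta_0,C>0$, depending only on $K,\alpha,\beta,v_\pm$, with the following property for the nonlinear model \eqref{model}. Let $n$ be arbitrary. Let the leader satisfy $v_-\le v_0\le v_+$ and $|\kappa_0|<K$, with $a_0,u_0$ continuous. Put $D_i=|R_i(0)-1|+|\dot R_i(0)|$, and assume
\[
\delta:=\Big(\int_0^\infty v_0u_0^2\,dt\Big)^{1/2}+\sum_{i=1}^n\big(\|x_i(0)\|+D_i\big)\le\delta_0 .
\]
Then the solution exists for all $t\ge0$, with $|\kappa_i|<K$. For all $i\ge1$ and $t\ge0$,
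\begin{gather}
\int_0^tv_iu_i^2\le V_i(0)+\int_0^tv_{i-1}u_{i-1}^2,\label{ra}\\
\sum_{i=1}^n\big(\|x_i\|^2+|R_i-1|^2+|v_{i-1}-v_i|^2\big)\le C\delta^2,\label{rb}\\
\Big|\log\frac{v_i}{\Lambda(\kappa_i)}-\log\frac{v_0}{\Lambda(\kappa_0)}\Big|\le C\delta,\label{rc}\\
\Big|\frac{a_i}{v_i}-\frac{a_0}{v_0}\Big|\le C\delta\,(1+|a_0|).\label{rd}
\end{gather}
Each term in \eqref{rb} tends to zero as $t\to\infty$.
\end{theorem}

The main difficulty is \eqref{rc}. In a turn, a lateral error changes the speed ratio of two neighbors at first order. These changes add up along the platoon, whereas the energy controls only their squares. Step 3 below supplies the missing cancellation.

\begin{IEEEproof}
The linearized lateral loop is $\dot e_i=Me_i+b\dot\kappa_{i-1}$ with $\hat\kappa_i=H_\kappa\hat\kappa_{i-1}$. We have $1-H_\kappa=\det(sI-S)/\det(sI-M)$. By Lemma \ref{lem4}, its only imaginary zero is a simple one at the origin. Lemma \ref{lem1} now gives mesh stability, and admissibility follows as in Theorem \ref{thm2}.

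From here on, $C$, $c_0>0$ and all implied constants are independent of $n$, $i$ and $t$. We decrease $\delta_0\le1$ as needed.

\emph{Step 1: energy bounds.} By \eqref{Rdd}, $|R_i-1|+|\dot R_i|+|\ddot R_i|\le CD_i$. Put $B_i=\|x_i\|+D_i$. Then $L_i=\Lambda(\kappa_i)+O(B_i)$. Fix $\rho_2<\rho_1$ so small that $\|x_i\|\le\rho_2$ keeps $L_i$ inside $(\frac12,2)$, and keeps $\cos\phi_i$ and $\cos\chi_i$ bounded away from zero. By \eqref{model},
\begin{equation}\label{speed}
\begin{gathered}
\log v_i-\log v_{i-1}=m_i+\tilde m_i,\\
m_i=\log\frac{\cos\chi_i}{\cos\phi_i},\quad
\tilde m_i=\log\Big(1-\frac{\dot R_i}{v_{i-1}\cos\chi_i}\Big).
\end{gathered}
\end{equation}
Here $m_i=O(\|x_i\|)$, and $\tilde m_i=O(D_i)$ as long as $v_{i-1}>v_-/2$. Induction on $i$ gives $v_i(0)=v_0(0)e^{O(\delta)}$.

We work on the maximal time interval on which $\|x_i\|<\rho_2$ and $v_-/2<v_i<2v_+$ for all $i$. There Lemma \ref{lem3} gives \eqref{ra}, and its telescoping sums give
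\begin{equation}\label{l2}
\sum_iB_i(t)^2\le C\delta^2,\qquad\int u_i^2\,dt\le C\delta^2 .
\end{equation}
For $i\ge1$ we also have
\begin{equation}\label{diff}
|u_i|+|\kappa_{i-1}-\kappa_i|+|v_{i-1}-v_i|+|\dot\kappa_i|+|\dot L_i|\le CB_i .
\end{equation}
This proves \eqref{rb} on the interval.

\emph{Step 2: a normal form.} By \eqref{xdot}, \eqref{steer} and \eqref{diff},
\[
\dot x_i=v_i\big[S(\kappa_i)x_i+b(u_{i-1}-u_i)\big]+O(B_i^2+u_{i-1}^2).
\]
Remove the neutral direction by setting
\[
\eta_i=x_i-(z_{i-1}-z_i)\zeta(\kappa_i)\in\Sigma .
\]
By Lemma \ref{lem4} and \eqref{diff},
\begin{multline}\label{eta}
\dot\eta_i=v_i\big[S(\kappa_i)\eta_i+(b-\zeta(\kappa_i))(u_{i-1}-u_i)\big]\\+O(B_i^2+u_{i-1}^2).
\end{multline}
Let $\Phi_i(T,t)$ be the transition matrix of $S_i=v_iS(\kappa_i)$ on $\Sigma$. Let $Q(\kappa)$ solve $S^TQ+QS=-I$ on $\Sigma$. Along $\dot\eta=S_i\eta$, the logarithmic derivative of $\eta^TQ(\kappa_i)\eta$ is at most $-3c_0+C|u_i|$, hence at most $-2c_0+Cu_i^2$. By \eqref{l2},
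\begin{equation}\label{decay}
\|\Phi_i(T,t)\|\le Ce^{-c_0(T-t)}.
\end{equation}

\emph{Step 3: cancellation along the platoon.} Fix a time $T$ and an index $l\le n$. Let $f_i$ be row vectors with $\|f_i\|\le C$ and $\|f_{i+1}-f_i\|\le CB_{i+1}(T)$. We claim that
\begin{equation}\label{claim}
\Big|\sum_{i\le l}f_i\eta_i(T)\Big|\le C\delta .
\end{equation}
Apply variation of constants to \eqref{eta}. The initial values contribute at most $C\sum_i\|x_i(0)\|\le C\delta$. By \eqref{l2}, \eqref{diff} and \eqref{decay}, the remainders contribute at most $C\delta^2$. With $g_i(t)=v_if_i\Phi_i(T,t)(b-\zeta(\kappa_i))$, what is left is the integral over $[0,T]$ of
\[
\sum_{i\le l}g_i(u_{i-1}-u_i)=g_1u_0-g_lu_l+\sum_{i<l}(g_{i+1}-g_i)u_i .
\]
The two boundary terms contribute at most $C\delta$, by \eqref{decay}, \eqref{l2} and the Cauchy--Schwarz inequality in $t$. For the sum, use
\begin{multline*}
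\Phi_{i+1}(T,t)-\Phi_i(T,t)\\=\int_t^T\Phi_{i+1}(T,\tau)\,(S_{i+1}-S_i)(\tau)\,\Phi_i(\tau,t)\,d\tau
\end{multline*}
and \eqref{diff} to obtain
\begin{multline*}
|g_{i+1}(t)-g_i(t)|\\\le Ce^{-c_0(T-t)}\Big(B_{i+1}(T)+B_{i+1}(t)+\int_t^TB_{i+1}\,d\tau\Big).
\end{multline*}
By the Cauchy--Schwarz inequality in $i$ and \eqref{l2}, the sum is at most $C\delta^2(1+T-t)e^{-c_0(T-t)}$ in modulus. Its integral is at most $C\delta^2$, which proves \eqref{claim}.

\emph{Step 4: speeds.} The quantity $m_i$ is a smooth function of $\kappa_i$, $L_i$ and the first two entries of $x_i$, and it vanishes at $x_i=0$. Hence $m_i=\gamma(\kappa_i)x_i+O(B_i^2)$, for a smooth row $\gamma$ with $\gamma b=0$.

We compute $\gamma\zeta$. Since $Wb=\int_0^Le^{A\ell}b\,d\ell$, the error $e=d\,\zeta$ is produced, to first order in $d$, by a path whose curvature rises linearly by a total amount $d$. The angle between this path and its chord is
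\[
\vartheta(\sigma)=\vartheta_0+(\kappa+d/2)\sigma+\frac{d}{2L}\sigma^2,\qquad|\sigma|\le L/2 .
\]
It runs from $-\phi$ to $\chi$ and satisfies $\int\sin\vartheta=0$. Over this interval,
\[
\int\cos\kappa\sigma=1,\quad\int\sigma^2\cos\kappa\sigma=\frac{L^2}4-\frac{2(1-L\cos\phi^*)}{\kappa^2}.
\]
To first order, $\vartheta_0$ is $-d/(2L)$ times the second integral. Hence
\[
\chi-\phi=2\vartheta_0+\frac{Ld}4=\frac{2(1-L\cos\phi^*)}{L\kappa^2}\,d .
\]
Now $\tan\phi^*=\kappa/(2\cos\phi^*)$ and $\Lambda'=(1/\cos\phi^*-\Lambda)/\kappa$. So to first order $m=-\tan\phi^*(\chi-\phi)=-(\Lambda'/\Lambda)d$, that is, $\gamma\zeta=-\varepsilon\Lambda'/\Lambda$. It follows that
\[
m_i=\log\Lambda(\kappa_i)-\log\Lambda(\kappa_{i-1})+\gamma(\kappa_i)\eta_i+O(B_i^2).
\]
Sum \eqref{speed} and apply \eqref{claim} with $f_i=\gamma(\kappa_i(T))$. This proves \eqref{rc}.

Since $1\le\Lambda<\pi/2<2$, the bounds \eqref{rb} and \eqref{rc} keep $x_i$ and $v_i$ strictly within the limits of Step 1 when $\delta_0$ is small. Also $\dot z_i$ is bounded for $i\ge1$, so $z_i$ stays finite. The maximal interval is therefore $[0,\infty)$.

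\emph{Step 5: accelerations and convergence.} The first two entries of \eqref{xdot} do not involve $u_{i-1}$. Using \eqref{diff}, $\gamma b=0$ and $S\zeta=0$, we get
\[
\dot m_i=v_i\gamma(\kappa_i)S(\kappa_i)\eta_i+O(B_i^2).
\]
Also $|\dot{\tilde m}_i|\le CD_i(1+|a_{i-1}|)$. Differentiate \eqref{speed}, sum, and apply \eqref{claim} with $f_i=v_i\gamma(\kappa_i)S(\kappa_i)$ evaluated at $T$. For $\Delta=\max_i|a_i/v_i-a_0/v_0|$ this gives $\Delta\le C\delta(1+|a_0|+\Delta)$, and \eqref{rd} follows.

Finally, $\dot x_i=v_iM(\kappa_i)x_i+O(\delta\|x_i\|+|u_{i-1}|)$. The proof of \eqref{decay} applies equally to the Hurwitz matrix $M$. Since $u_{i-1}\in L^2$, Gronwall's inequality gives $x_i\to0$ for small $\delta_0$. By \eqref{Rdd} and \eqref{speed}, also $R_i\to1$ and $v_{i-1}-v_i\to0$.
\end{IEEEproof}

\begin{remark}
[Scope] The smallness condition concerns changes of curvature. The road may contain arcs of any length, turn through any angle, sweep slowly across any compact subrange of $(-K,K)$, or end in a permanent turn. On the other hand, Theorem \ref{thm3} uses exact, undelayed feedforward, and its longitudinal gain is one. It bounds the followers' curvature by $K$, not by the leader's curvature. It bounds formation errors, not the transient distance from the leader's path.
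\end{remark}

\section{Analytical validation}\label{sec6}
\subsection{Pure pursuit}
Pure pursuit aimed at the predecessor is the law $\kappa_i=2\sin\phi_i/R_i$, which means $y_i\equiv0$. By \eqref{kin} and \eqref{Pi}, for any longitudinal controller,
\[
\Big|\frac{\hat\kappa_i}{\hat\kappa_{i-1}}\Big|^2=\frac1{1-\frac14R^{*4}\nu^2(\kappa^2-\nu^2)} .
\]
On a straight road every nonzero frequency is attenuated, and $c=R^{*4}/4$. On every circle the band $0<|\nu|<|\kappa|$ is amplified, in agreement with \eqref{law}.

The peak gain is $(1-(\kappa R^*)^4/16)^{-1/2}$. This is about $3.3\%$ per vehicle when the radius equals the spacing, and it is tiny on highway curves. In gentle turns, Theorem \ref{thm1} thus rules out guarantees that are independent of platoon length; it does not predict fast growth in short platoons.

\subsection{The proposed controller on a straight road}
For $\kappa=0$ and $R^*=1$,
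\[
P=\begin{bmatrix}720&-360&60\\-360&192&-36\\60&-36&9\end{bmatrix},\qquad\bar b=\begin{bmatrix}1/2\\1\\1\end{bmatrix}.
\]
At unit speed, \eqref{steer} linearizes to $\dot\kappa_i=60y_i-24\psi_i+3(\kappa_{i-1}-\kappa_i)$. Hence
\[
\Gl(s)=\frac{3s^2-24s+60}{s^3+9s^2+36s+60},
\]
which is the $[2/3]$ Pad\'e approximant of the travel delay $e^{-s}$. Its gain is
\[
|\Gl(j\nu)|^2=1-\frac{\nu^6}{\nu^6+9\nu^4+216\nu^2+3600}.
\]
So order six is attained exactly. By Corollary \ref{cor1}, no delay-free admissible controller with fewer states can both attenuate lateral disturbances on a straight road and be mesh stable in gentle turns.

\section{Conclusions and future work}\label{sec7}
For admissible controllers, lateral string stability on a straight road does not carry over to turns. Mesh stability on gentle circles requires a lateral gain that is flat to sixth order. For stable, strictly proper, strictly attenuating rational responses compatible with the kinematics, this is the only requirement. With constant spacing and ideal communication, minimum-variation steering meets it with one state. For small initial errors and small curvature-rate energy, it also gives nonlinear bounds that do not depend on the number of vehicles.

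The nonlinear bounds remain to be extended to time headway and to delayed communication. The proof of Theorem \ref{thm1} uses $r>0$, so spacing proportional to speed is not covered. Non-identical controllers whose steering depends on longitudinal variables, which fall outside Remark \ref{rem1}, are also open.

\begin{thebibliography}{99}
\bibitem{Seiler} P. Seiler, A. Pant, and K. Hedrick, ``Disturbance propagation in vehicle strings,'' \emph{IEEE Trans. Autom. Control}, vol. 49, no. 10, 2004.
\bibitem{Middleton} R. H. Middleton and J. H. Braslavsky, ``String instability in classes of linear time invariant formation control with limited communication range,'' \emph{IEEE Trans. Autom. Control}, vol. 55, no. 7, 2010.
\bibitem{Farnam} A. Farnam and A. Sarlette, ``Towards a comprehensive impossibility result for string stability,'' arXiv:1804.04858, 2018.
\bibitem{Pant} A. Pant, P. Seiler, and K. Hedrick, ``Mesh stability of look-ahead interconnected systems,'' \emph{IEEE Trans. Autom. Control}, vol. 47, no. 2, 2002.
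\bibitem{Khatir} M. E. Khatir and E. J. Davison, ``A decentralized lateral-longitudinal controller for a platoon of vehicles operating on a plane,'' in \emph{Proc. American Control Conf.}, 2006.
\bibitem{Qiu} M. Qiu, D. Liu, H. Wang, W. Yu, and S. Baldi, ``A cooperative implementation of mesh stability in vehicular platoons,'' arXiv:2607.28953, 2026.
\bibitem{Coulter} R. C. Coulter, ``Implementation of the pure pursuit path tracking algorithm,'' Tech. Rep. CMU-RI-TR-92-01, Carnegie Mellon Univ., 1992.
\bibitem{Gehrig} S. K. Gehrig and F. J. Stein, ``A trajectory-based approach for the lateral control of car following systems,'' in \emph{Proc. IEEE Int. Conf. Systems, Man, and Cybernetics}, 1998.
\bibitem{Bayuwindra} A. Bayuwindra, J. Ploeg, E. Lefeber, and H. Nijmeijer, ``Combined longitudinal and lateral control of car-like vehicle platooning with extended look-ahead,'' \emph{IEEE Trans. Control Syst. Technol.}, vol. 28, no. 3, 2020.
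\bibitem{Wijnbergen} P. Wijnbergen \emph{et al.}, ``Longitudinal and lateral control of vehicle platoons: A unifying framework to prevent corner cutting,'' \emph{Automatica}, 2025.
\bibitem{Li} S. Li, S. Darbha, and Y. Zhou, ``Lateral string stability for vehicle platoons: Formulation, definition, and analysis,'' arXiv:2605.01731, 2026.
\bibitem{Kumar} N. Kumar, S. Li, and S. Darbha, ``Course-referenced lateral control of trail-following convoys: String stability and adaptive feedforward under load uncertainty,'' arXiv:2611.20320, 2026.
\bibitem{Kanayama} Y. Kanayama and B. I. Hartman, ``Smooth local path planning for autonomous vehicles,'' in \emph{Proc. IEEE Int. Conf. Robotics and Automation}, 1989.
\bibitem{Moreton} H. P. Moreton, ``Minimum curvature variation curves, networks, and surfaces for fair free-form shape design,'' Ph.D. dissertation, Univ. of California, Berkeley, 1992.
\bibitem{Kleinman} D. L. Kleinman, ``An easy way to stabilize a linear constant system,'' \emph{IEEE Trans. Autom. Control}, vol. 15, no. 6, 1970.
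\bibitem{Mayne} D. Q. Mayne and H. Michalska, ``Receding horizon control of nonlinear systems,'' \emph{IEEE Trans. Autom. Control}, vol. 35, no. 7, 1990.
\bibitem{Miura} T. Miura and S. Okabe, ``On the isoperimetric inequality and surface diffusion flow for multiply winding curves,'' \emph{Arch. Ration. Mech. Anal.}, vol. 239, 2021.
\bibitem{Andrews} B. Andrews, J. McCoy, G. Wheeler, and V.-M. Wheeler, ``Closed ideal planar curves,'' \emph{Geom. Topol.}, vol. 24, 2020; arXiv:1810.06154.
\end{thebibliography}
\end{document}
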